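# Optimal Predictive Hints: Minimax Residuals via Beurling–Carleson Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive online least squares attains polylogarithmic regret on marginally stable linear systems when it is supplied with a hint of small residual. We determine how small this residual can be. Consider systems of dimension $n$ with spectrum in a compact subset $K$ of the closed unit disk, Jordan blocks of size at most $r$, and bounded adversarial disturbances. Over $T$ rounds, the minimax residual is $e^{r\mathcal E}$ up to a factor polynomial in $\mathcal E$, where $\mathcal E$ is the Beurling–Carleson entropy of $K$ at resolution $1/\min\{n,T\}$. This holds with or without model knowledge. For linear hints fixed in advance, the same formula holds at resolution $1/T$. Thus a universal filter with bounded residual exists exactly when $K$ has finite entropy, which allows uncountably many complex marginal eigenvalues. For unrestricted spectrum and long horizons, the optimal residual is $n^r$ up to logarithms, and a linear program attains it.

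## 1 Introduction

We consider one-step prediction of the outputs of a linear dynamical system (LDS)

$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t, \tag{1}$$

whose state is hidden and whose disturbances are bounded but otherwise arbitrary. Eigenvalues of $A$ may lie on the unit circle, so the outputs need not stay bounded.

Pai and Zheng [1] reduce regret minimization for (1) to the design of a *predictive hint* $\tilde y_t$, a guess of $y_t$ computed from the past. Their algorithm, FM-POLS, has regret $\mathcal O(1+\Delta_{\max}^2\log^2T)$ against the best strongly stable Luenberger predictor, where $\Delta_{\max}=\max_{t\le T}\|y_t-\tilde y_t\|$. For unknown systems with real spectrum, they use the filter $(1-z^2)^r$ and bound its residual linearly in the state dimension. They leave complex marginal eigenvalues open, and suggest that slowly growing residuals might admit more filters.

Their construction uses the fact that $[-1,1]$ meets the unit circle in a finite set. A polynomial can annihilate only finitely many modes, but a hint need not come from a polynomial, or even be linear. This leads us to ask: *If the eigenvalues are only known to lie in a set $K$, how small can the hint residual be, and which property of $K$ determines it?*

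**Our Contribution.** We answer this for every $K$. Let $K_\delta$ be the set of points of the unit circle at distance less than $\delta$ from $K$, and let $\mu$ be normalized arc length. The answer depends on

$$\mathcal E_N(K)=\int_{1/N}^1\mu(K_\delta)\,\frac{d\delta}{\delta}.$$

- The minimax residual is $\exp(r\mathcal E_{\min\{n,T\}}(K))$, up to a factor polylogarithmic in this quantity. The lower bound allows the hint to know $(A,C)$, while the upper bound does not use them. For fixed linear hints the answer is $\exp(r\mathcal E_T(K))$ (Theorem 1).
- A universal filter with bounded residual exists if and only if $\mathcal E_\infty(K)<\infty$. One filter then serves all dimensions, horizons and Jordan sizes (Theorem 2). Polylogarithmic residual is achievable by linear hints if and only if $\mathcal E_T(K)=\mathcal O(\log\log T)$.
- A hint computed by linear programming attains the horizon-free rate (Theorem 3). With FM-POLS it gives $\mathcal O(\log^2T)$ regret for arbitrary complex marginal eigenvalues, with polynomial dependence on $n$. For sets of finite entropy, including the real case of [1], the dependence on $n$ disappears (Corollary 1).

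**Related Work.** The closest work is [1], whose setting and regret reduction we use. Earlier logarithmic regret bounds for marginally stable systems assume stochastic noise [2, 3]. We know of no earlier characterization of the optimal residual in terms of the spectral set.

*Spectral Filtering and Preconditioning.* Spectral filtering [4] and sequence preconditioning [5] give dimension-free guarantees for systems driven by observed inputs. Marsden and Hazan [6] obtain polylogarithmic loss for noiseless systems with bounded outputs whose spectrum avoids a wedge. Ran-Milo, Assos and Hazan [7] allow a few arbitrary modes. Unobserved process noise changes the picture: by Theorem 1, every sector of positive angle forces a residual polynomial in $\min\{n,T\}$.

*Zero Sets of Analytic Functions.* For subsets of the circle, finite entropy is the classical condition of Beurling and Carleson for boundary zero sets of smooth analytic functions [8]. Taylor and Williams [9] construct outer functions that vanish to infinite order on such sets. Our filters follow their idea. The additional work is to bound the normalized filter with the sharp exponent $r\mathcal E$. The measures $\mu(K_\delta)$ also govern power growth under resolvent conditions [10].

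*Optimal Recovery and Adaptive Filtering.* We use two standard principles of worst-case estimation: Smolyak's duality lemma, and the near-optimality of any model consistent with the data [11]. Our linear program borrows from Juditsky and Nemirovski the idea of commuting a fitted filter with an unknown oracle filter [12]. See Ostrovskii [13] for near-optimal results of that kind under Gaussian observation noise.

**Organization.** Section 2 defines the minimax residuals and Section 3 characterizes them. Section 4 gives the universal and adaptive hints and their regret bounds. Section 5 evaluates examples and Section 6 concludes. Technical proofs are in the appendix.

**Notation.** $\mathbb T$ is the unit circle. For $f$ on $\mathbb T$, $f^{(k)}$ is the $k$-th derivative of $\theta\mapsto f(e^{i\theta})$. The coefficient of $z^s$ in a power series $f$ is $[z^s]f$. The space of bounded analytic functions on the disk is $H^\infty$. Unless stated otherwise, $\lesssim$ hides constants depending only on $r$. Standard facts from harmonic analysis are in [14, 15].

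## 2 Problem Formulation

Throughout, $K$ is a nonempty compact subset of the closed unit disk, invariant under conjugation. We write $d_K(\zeta):=\operatorname{dist}(\zeta,K)=\min_{\lambda\in K}|1-\lambda\zeta|$ for $\zeta\in\mathbb T$.

**Assumption 1 (System Class).** The system (1) is real, has state dimension at most $n$ and $p$ outputs, and satisfies:

1. $\operatorname{spec}(A)\subseteq K$;
2. $A=SJS^{-1}$ is a Jordan decomposition with blocks of size at most $r$, and $\kappa_A:=\|S\|\|S^{-1}\|$;
3. $(A,C)$ is observable;
4. $x_0=0$, $\|w_t\|\le C_w$ and $\|v_t\|\le C_v$.

As in [1], we put $C_y:=C_v+\kappa_A\|C\|C_w$. Our upper bounds on residuals do not use observability.

**Hints and Filters.** A hint maps $y_{1:t-1}$ to $\tilde y_t$, and its residual is $\Delta_t:=y_t-\tilde y_t$. A *filter* is a real formal power series $Q(z)=\sum_{i\ge0}c_iz^i$ with $c_0=1$. It defines the hint $\tilde y_t=-\sum_{i=1}^{t-1}c_iy_{t-i}$, whose residual is

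$$(Q*y)_t:=\sum_{i=0}^{t-1}c_iy_{t-i}.$$

For example, $1-z^2$ gives the two-lag hint $\tilde y_t=y_{t-2}$.

**Definition 1 (Minimax Residuals).** Fix $K,n,r,p,T$, and normalize Assumption 1 by $\kappa_A\|C\|\le1$ and $C_w=C_v=1$. Take the worst case of $\Delta_{\max}$ over systems and disturbances. Its infimum over hints is denoted by

- $\Delta^{\rm model}$, if the hint may depend on $(A,C)$;
- $\Delta^{\rm free}$, if the hint may depend only on $K,n,r,p,T$;
- $\Delta^{\rm lin}$, if in addition $\tilde y_t=\sum_{s<t}M_{t,s}y_s$ for matrices fixed in advance.

Clearly $\Delta^{\rm model}\le\Delta^{\rm free}\le\Delta^{\rm lin}$.

**Definition 2 (Entropy).** For $1\le N\le\infty$, let

$$\mathcal E_N(K):=\int_{\mathbb T}\log^+\frac1{\max\{d_K,1/N\}}\,d\mu=\int_{1/N}^1\mu(K_\delta)\,\frac{d\delta}\delta. \tag{2}$$

The two expressions agree by Fubini's theorem. Note that $0\le\mathcal E_N-\mathcal E_{N'}\le\log(N/N')$ for $N'\le N<\infty$, and that $\mathcal E_1=0$.

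## 3 The Minimax Hint Residual

**Theorem 1 (Entropy Determines the Residual).** *Let $n\ge2r$, $T\ge1$ and $N=\min\{n,T\}$. For every $K$ and $p$,*

$$e^{r\mathcal E_N(K)}\lesssim\Delta^{\rm model}\le\Delta^{\rm free}\lesssim(1+\mathcal E_N(K))^4\,e^{r\mathcal E_N(K)}, \tag{3}$$

$$e^{r\mathcal E_T(K)}\lesssim\Delta^{\rm lin}\lesssim(1+\mathcal E_T(K))^4\,e^{r\mathcal E_T(K)}. \tag{4}$$

So model knowledge has little value in the worst case over $K$. Adapting to the data has much more value, since it replaces the horizon by the dimension. We prove the upper bounds in Sections 3.1 and 3.2, and the lower bounds in Section 3.3.

### 3.1 Filters via Outer Functions

For $T\le\infty$, define

$$\|Q\|_{K,r,T}:=\sum_{j=0}^r\ \sum_{0\le s<T}\ \sup_{\lambda\in K}\left|[z^s]\frac{Q(z)}{(1-\lambda z)^j}\right|.$$

**Lemma 1 (Residual of a Filter).** *Under Assumption 1, $\|(Q*y)_t\|\le C_y\|Q\|_{K,r,T}$ for all $t\le T$.*

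*Proof.* In generating functions, $y(z)=v(z)+zC(I-zA)^{-1}w(z)$. The term $j=0$ controls the contribution of $v$. For a Jordan block $\lambda I+U$, where $U$ is the nilpotent shift,

$$(I-z(\lambda I+U))^{-1}=\sum_{\ell<r}\frac{z^\ell U^\ell}{(1-\lambda z)^{\ell+1}}.$$

The norm of a block-diagonal matrix is the largest block norm. Hence $\sum_{s<T}\|[z^s]Q(z)(I-zA)^{-1}\|\le\kappa_A\|Q\|_{K,r,T}$. ∎

We therefore want a smooth $Q$ that decays slightly faster than $d_K^r$ near $K$. Call $d:\mathbb T\to[0,2]$ a *gauge* if it is 1-Lipschitz, invariant under conjugation, and

$$E[d]:=\int\log(2e/d)\,d\mu<\infty.$$

Always $E[d]\ge1$, and $E[\max\{d_K,1/N\}]\le2+\mathcal E_N(K)$. The next two lemmas are proved in Appendices A.1 and A.2.

**Lemma 2 (Smooth Filter with Prescribed Decay).** *Let $d$ be a gauge and $a\ge1$. Let $\psi$ be measurable and invariant under conjugation on $\{d>0\}$, with $0\le\psi\le a\log(2e/d)$ and*

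$$|\psi(\zeta)-\psi(\eta)|\le a\quad\text{whenever }|\zeta-\eta|\le d(\zeta)/2.$$

*There is a filter $Q\in H^\infty$, smooth on $\{d>0\}$, such that*

$$|Q^{(k)}|\le c(a)\,E[d]^2\,d^{-k}\exp\Big(\int\psi\,d\mu-\psi\Big),\qquad k=0,1,2.$$

The exponential factor is what Jensen's inequality forces on a filter whose modulus has the profile $e^{-\psi}$. The content of the lemma is that smoothness costs only $E[d]^2$ more.

**Lemma 3 (From Decay to Summability).** *Let $d\le d_K$ be a gauge and $0<\varepsilon\le1$. Suppose $Q\in H^\infty$ is $C^2$ on $\{d>0\}$ and $|Q^{(k)}|\le M\,d^{\,r+\varepsilon-k}$ there for $k=0,1,2$. Then $\|Q\|_{K,r,\infty}\lesssim M/\varepsilon^2$.*

**Proposition 1 (Near-Optimal Filter).** *If $T\le\infty$ and $\mathcal E_T(K)<\infty$, some filter satisfies*

$$\|Q\|_{K,r,T}\lesssim(1+\mathcal E_T(K))^4e^{r\mathcal E_T(K)}.$$

*Proof.* First let $T=\infty$. Put $d=d_K$, $E=E[d]$, $\varepsilon=1/E$ and $\psi=(r+\varepsilon)\log(2/d)$. Since $\int\psi\,d\mu\le rE+1$, Lemma 2 with $a=r+1$ gives $|Q^{(k)}|\lesssim E^2e^{rE}d^{\,r+\varepsilon-k}$. Now apply Lemma 3.

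For finite $T$, let $\rho=T/(T+1)$. If $|u|\le1$, then $\operatorname{Re}(1-u)\ge0$, so

$$|1-\rho u|=|(1-\rho)+\rho(1-u)|\ge\rho\max\{1/T,|1-u|\}.$$

Thus $\mathcal E_\infty(\rho K)\le\mathcal E_T(K)+\log2$. Take the infinite-horizon filter $\tilde Q$ for $\rho K$, and set $Q(z)=\tilde Q(z/\rho)$. Then

$$[z^s]\frac{Q(z)}{(1-\lambda z)^j}=\rho^{-s}\,[z^s]\frac{\tilde Q(z)}{(1-\rho\lambda z)^j},$$

and $\rho^{-s}\le e$ for $s<T$. ∎

With Lemma 1, this proves the upper bound in (4).

### 3.2 From Horizon to Dimension

A finite spectrum has little entropy at fine scales. For $\delta\le1$, the points of $\mathbb T$ within distance $\delta$ of one eigenvalue form at most a half circle, with chord at most $2\delta$. Hence every finite subset $\Lambda$ of the disk satisfies

$$\mu(\Lambda_\delta)\le|\Lambda|\,\delta/2. \tag{5}$$

If $\Lambda\subseteq K$ and $|\Lambda|\le2n$, splitting (2) at $\delta=1/n$ gives

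$$\mathcal E_T(\Lambda)\le\mathcal E_{\min\{n,T\}}(K)+1. \tag{6}$$

*Proof of the upper bound in (3).* At time $t$, choose any system in the normalized class, with admissible disturbances, whose output $y'$ agrees with $y$ before time $t$. The true system is one such choice. Set $\tilde y_t=y'_t$.

For the analysis, let $\Lambda$ be the union of the two spectra, and let $Q$ be the filter of Proposition 1 for $\Lambda$. Since the two pasts agree,

$$y_t-y'_t=(Q*y)_t-(Q*y')_t.$$

By Lemma 1 this has norm at most $4\|Q\|_{\Lambda,r,T}$, and (6) finishes the proof. ∎

Section 4.2 replaces the search for a consistent system by a linear program.

### 3.3 Matching Lower Bounds

It suffices to treat $p=1$, since further outputs can be set to zero. For $\lambda\in K$, define an *elementary system* $(A_\lambda,C_\lambda)$. Its state space is $\mathbb C^r\cong\mathbb R^{2r}$, or $\mathbb R^r$ if $\lambda$ is real. Its transition matrix is the $r\times r$ Jordan block at $\lambda$, and its output is the real part of the first coordinate. It is observable and has $\kappa_A=\|C\|=1$.

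Let $Y_\lambda\subset\mathbb R^T$ be its set of outputs $y_{1:T}$ under $\|w_t\|\le1$ and $v=0$. This set is convex and symmetric, and $Y_\lambda=Y_{\bar\lambda}$. For real $\lambda$, allowing complex disturbances leaves $Y_\lambda$ unchanged. Therefore $Y:=\bigcup_{\lambda\in K}Y_\lambda$ is a continuous image of a compact set.

**Lemma 4 (Lower Bound for a Single Block).** *If $T\ge r$, every filter $Q$ satisfies*

$$\max_{y\in Y}(Q*y)_T\ge(2+r^2)^{-r}e^{r\mathcal E_T(K)}.$$

The proof, in Appendix A.3, applies Jensen's inequality to a tapered version of $Q$.

*Proof of the lower bounds in Theorem 1.* The choices $v_1=\pm1$ show that all three minimax residuals are at least $1$. Since $\mathcal E_N\le\log N$, this handles $T<r$ in (4) and $N<6r^2$ in (3). At time $T$ a linear hint acts as a filter, so Lemma 4 gives the rest of (4).

For (3), suppose $N\ge6r^2$. Use the horizon $\tau=\min\{T,\lfloor n/2r\rfloor-1\}$ in the definition of $Y$. Then $\tau\ge N/(6r)\ge r$. The minimax theorem and Lemma 4 give

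$$\max_{y\in\operatorname{conv}Y}\inf_Q\,(Q*y)_\tau=\inf_Q\max_{y\in Y}\,(Q*y)_\tau\gtrsim e^{r\mathcal E_\tau(K)}\gtrsim e^{r\mathcal E_N(K)}.$$

The inner infimum on the left is $-\infty$ unless $y_1=\dots=y_{\tau-1}=0$. So some $y\in\operatorname{conv}Y$ vanishes before time $\tau$ and has $y_\tau\gtrsim e^{r\mathcal E_N(K)}$.

By Carathéodory's theorem, $y=\sum_j\beta_jy^{j}$ is a convex combination of at most $\tau+1$ trajectories $y^j\in Y_{\lambda_j}$. After merging terms, the $\lambda_j$ are distinct and $\operatorname{Im}\lambda_j\ge0$. Let $w^j$ generate $y^j$, and set

$$A=\bigoplus_jA_{\lambda_j},\qquad C=\big[\sqrt{\beta_j}\,C_{\lambda_j}\big]_j,\qquad w_t=\big(\sqrt{\beta_j}\,w^j_t\big)_j.$$

This system has dimension at most $2r(\tau+1)\le n$. It is observable because its observable summands have disjoint spectra. Moreover $\kappa_A=\|C\|=1$, $\|w_t\|\le1$, and the output is $y$.

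The disturbances $\pm w$ produce the same observations before time $\tau$, and the values $\pm y_\tau$ at time $\tau$. Any hint, even one that knows $(A,C)$, misses one of them by at least $y_\tau$. ∎

## 4 Design of Predictive Hints

### 4.1 Universal Filters

**Theorem 2 (Existence of a Universal Filter).** *The following are equivalent.*

*(a) $\mathcal E_\infty(K)<\infty$, that is, $\int_{\mathbb T}\log\operatorname{dist}(\zeta,K)\,d\mu(\zeta)>-\infty$.*

*(b) A single filter, depending only on $K$, satisfies $\sup_t\|\Delta_t\|\le c(K,r)\,C_y$ under Assumption 1, for all $n$, $p$ and $r$.*

*(c) For some $r$ and $n=2r$, $\Delta^{\rm lin}$ is bounded in $T$.*

*(d) For some $r$, $\Delta^{\rm model}$ is bounded in $n$ and $T$.*

Statement (b) implies (c) and (d), and each of these implies (a) by Theorem 1. Appendix B.1 proves that (a) implies (b). Thus, whenever model-based hints achieve a dimension-free bounded residual, a fixed model-free filter does too.

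**Remark 1 (Optimality of the Two-Lag Filter).** For $K=[-1,1]$ we have $d_K(\zeta)=|1-\zeta^2|/2$. So the filter of [1] is exactly the normalized outer function of the distance to the spectral set.

It is also the unique filter minimizing the worst-case $\ell_2$ gain from process noise to residual, over symmetric $A$ with $\|A\|,\|C\|\le1$. Indeed, that gain is $g=\sup_{\lambda\in K}\|Q/(1-\lambda z)\|_{H^\infty}$, which equals $2$ for $Q=1-z^2$. For any filter with finite gain, $|Q|\le g\,d_K$ on $\mathbb T$, so $0\le\int\log|Q|\,d\mu\le\log(g/2)$. Equality forces $Q$ to be outer with modulus $|1-\zeta^2|$.

### 4.2 Adaptive Hints via Linear Programming

When the entropy is infinite, (4) shows that a model-free hint must be nonlinear to have a uniformly bounded residual. We obtain one from a zero-sum game between two filters.

Let $d_n=\max\{d_K,1/n\}$, $E=1+\mathcal E_n(K)$ and $\varepsilon=1/E$. Lemma 2 with $\psi=(r+\varepsilon)\log(2/d_n)$ gives a prefilter $P$, fixed in advance, with

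$$|P^{(k)}|\lesssim E^2e^{rE}d_n^{\,r+\varepsilon-k},\qquad k=0,1,2. \tag{7}$$

If $K$ is the whole disk, then $d_n\equiv1/n$ and we may take $P=1$.

At time $t$, put $m=\max\{t,n^3\}$. Let $\mathcal Q_t$ be the polytope of filters of degree at most $2m$ that satisfy

$$|\operatorname{Re}Q^{(k)}|,\ |\operatorname{Im}Q^{(k)}|\le b_rE^2d_n^{-k},\qquad k=0,1,2, \tag{8}$$

at all roots of unity of order dividing $16mn^2$. The constant $b_r$ is fixed in Appendix B.2. For each output coordinate separately, define

$$B_t(Q_1,Q_2):=\sum_{i=1}^{t-1}\big([z^i]PQ_1Q_2\big)\,y_{t-i},\qquad \tilde y_t:=-\min_{Q_1\in\mathcal Q_t}\max_{Q_2\in\mathcal Q_t}B_t(Q_1,Q_2). \tag{9}$$

The payoff uses only past observations and is affine in each argument. Dualizing the inner maximum turns (9) into a linear program with $\operatorname{poly}(n,t)$ variables and constraints. It uses neither $(A,C)$ nor the disturbance bounds.

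**Theorem 3 (Bounded Residual under Adaptive Hints).** *Under Assumption 1, the hint (9) satisfies*

$$\sup_{t\ge1}\|\Delta_t\|\lesssim\sqrt p\;C_y\,(1+\mathcal E_n(K))^8e^{r\mathcal E_n(K)}.$$

*For arbitrary $A$ with spectral radius at most $1$, the bound is $\sqrt p\,C_y\,n^r(1+\log n)^8$.*

The proof rests on the existence of one filter that works against every opponent. This is shown in Appendix B.2.

**Lemma 5 (Oracle Filter).** *Let $\Lambda=\operatorname{spec}(A)$. There is $Q^\circ\in\mathcal Q_t$ such that $\|PQ^\circ Q\|_{\Lambda,r,t}\lesssim E^8e^{rE}$ for every $Q\in\mathcal Q_t$.*

*Proof of Theorem 3.* Fix an output coordinate. We have $y_t+B_t(Q_1,Q_2)=(PQ_1Q_2*y)_t$. By Lemmas 1 and 5, there is $\Gamma\lesssim C_yE^8e^{rE}$ such that

$$|y_t+B_t(Q^\circ,Q)|=|y_t+B_t(Q,Q^\circ)|\le\Gamma\qquad\text{for all }Q\in\mathcal Q_t.$$

Either player can choose $Q^\circ$, so the value of the game lies in $[-y_t-\Gamma,-y_t+\Gamma]$. Each coordinate of $\Delta_t$ is therefore at most $\Gamma$ in absolute value. ∎

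### 4.3 From Hint Residual to Luenberger Regret

Let $\mathcal L_{\kappa,\gamma}$ be the set of gains $L$ with $\|L\|\le\kappa$ for which $A-LC$ is similar, with condition number at most $\kappa$, to a matrix of norm at most $1-\gamma$. Let $\mathrm{Reg}^{\rm LB}_T(L)$ be the learner's cumulative squared loss minus that of the Luenberger predictor with gain $L$.

By [1, Theorem 2], FM-POLS with unit regularization and memory $H=\lceil\gamma^{-1}(r+1)\log(1+T)\rceil$ satisfies, for any hints and all $L\in\mathcal L_{\kappa,\gamma}$,

$$\mathrm{Reg}^{\rm LB}_T(L)\le R_0+\Delta_{\max}^2R_T,\qquad R_T:=pH\log\Big(1+\frac{C_y^2(1+T)^{2r+1}}p\Big).$$

Here $R_0=\operatorname{poly}(\|C\|,p,\kappa,\gamma^{-1},C_y,C_w,C_v)$, and $R_T=\mathcal O(\log^2T)$. Substituting Theorems 2 and 3 gives the following.

**Corollary 1 (Model-Free Polylogarithmic Regret).** *Under Assumption 1, for every $L\in\mathcal L_{\kappa,\gamma}$:*

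1. *If $\mathcal E_\infty(K)<\infty$, the universal filter gives $\mathrm{Reg}^{\rm LB}_T(L)\le R_0+c(K,r)^2C_y^2R_T$.*
2. *With $K$ the whole disk, the hint (9) gives $\mathrm{Reg}^{\rm LB}_T(L)\le R_0+c(r)\,p\,C_y^2\,n^{2r}(1+\log n)^{16}R_T$.*

**Remark 2 (Comparison with Prior Work).** For real spectrum, the residual bounds in [1, Theorems 3 and 4] contribute a factor $n^2$ to the regret. Part 1 removes this factor, and its hint does not need $r$. For complex spectrum, the Cayley–Hamilton hint in [1] needs the eigenvalues and can have exponentially large coefficients. Theorem 3 needs only $n$ and $r$, and its exponent of $n$ is optimal by (3).

## 5 Examples

The last column below is the rate $e^{r\mathcal E_N(K)}$, up to constants. Read $N=T$ for fixed linear hints and $N=\min\{n,T\}$ for general hints.

| Spectral set $K$ | $\mu(K_\delta)$ as $\delta\to0$ | Rate |
|---|---|---|
| $[-1,1]$ | $\mathcal O(\delta)$ | $1$ |
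| Tangent disk $\lvert\lambda-\frac12\rvert\le\frac12$ | $\mathcal O(\sqrt\delta)$ | $1$ |
| Radii ending in a middle-thirds Cantor set | $\mathcal O(\delta^{1-\log_32})$ | $1$ |
| $\{1\}\cup\{e^{\pm i\pi/\log k}:k\ge3\}$ | $\sim1/\log(1/\delta)$ | $(\log N)^r$ |
| Sector $\lvert\arg\lambda\rvert\le\pi\alpha$ | $\alpha+\mathcal O(\delta)$ | $N^{r\alpha}$ |
| Whole disk | $1$ | $N^r$ |

For the fourth row, put $\ell=\log(1/\delta)$. The points with $k\ge1/\delta$ have gaps smaller than $\delta$, so $\mu(K_\delta)\ge1/\ell-\mathcal O(\ell^{-2})$. Covering the first $1/(\delta\ell^2)$ points individually, and the rest by one arc, gives $\mu(K_\delta)\le1/\ell+\mathcal O(\ell^{-2}\log\ell)$. Hence $\mathcal E_N=\log\log N+\mathcal O(1)$.

The third and fourth rows show that counting the marginal modes does not decide the question. An uncountable family of frequencies admits a universal filter, while a single convergent sequence and its conjugate do not.

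## 6 Conclusion

The Beurling–Carleson entropy of the spectral set determines the best residual of a predictive hint. Fixed filters pay for this entropy down to scale $1/T$, whereas adaptive hints pay only down to scale $1/\min\{n,T\}$, as model-based hints do. We have not optimized the factor $(1+\mathcal E)^4$ or the dependence of the constants on $r$. Our lower bounds concern the residual and do not imply lower bounds on regret. It would also be useful to attain the rate of Theorem 3 with a recursion whose cost per round does not grow with $t$.

## Appendix A: Omitted Details for Section 3

### A.1 Proof of Lemma 2 (Smooth Filter with Prescribed Decay)

Let $\Omega=\{d>0\}$, an open set of full measure. For $\varphi\ge0$, define the local average

$$\Pi\varphi(\zeta):=\int\frac{d(\zeta)}{(d(\zeta)+|\zeta-\eta|)^2}\,\varphi(\eta)\,d\mu(\eta),\qquad\zeta\in\Omega.$$

**Lemma 6 (Smoothed Herglotz Integral).** *For integrable $\varphi\ge0$, there is an analytic function $h$ on the disk, extending smoothly to $\Omega$, with $\operatorname{Re}h\ge0$ and $0\le h(0)\le\int\varphi\,d\mu$. For $\zeta\in\Omega$ and $k=1,2$, it satisfies, with absolute constants,*

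$$\operatorname{Re}h(\zeta)\ge\inf_{|\eta-\zeta|\le d(\zeta)/2}\varphi(\eta),\qquad|h^{(k)}(\zeta)|\lesssim d(\zeta)^{-k}\,\Pi\varphi(\zeta).$$

*Proof.* **Partition of unity.** Measure length on $\Omega$ by arc length divided by $d$. Each component is either the whole circle, of length at least $\pi$, or an arc of infinite length toward both ends. Cut each component into pieces with lengths between $1/20$ and $1/10$. Let $I_j$ run over the unions of two adjacent pieces, and let $\ell_j$ be the ordinary arc length of $I_j$.

Since $\log d$ varies by at most $1/5$ on $I_j$, we have $d/13\le\ell_j\le d/4$ on $I_j$. Choose smooth $\chi_j\ge0$ supported in $I_j$, with $\sum_j\chi_j=1$ on $\Omega$ and $|\chi_j^{(k)}|\lesssim\ell_j^{-k}$ for $k\le4$. Put

$$h_j(z)=\int\frac{\eta+z}{\eta-z}\chi_j(\eta)\,d\mu(\eta),\qquad h=\sum_j\big(\inf_{I_j}\varphi\big)h_j.$$

Then $h$ is the Herglotz integral of $\sum_j(\inf_{I_j}\varphi)\chi_j$. This function lies between $0$ and $\varphi$ and is smooth on $\Omega$, where it equals $\operatorname{Re}h$. This proves everything except the derivative bound.

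**Derivative bound.** For $k=1,2$,

$$|h_j^{(k)}(\zeta)|\lesssim\frac{\ell_j}{(\ell_j+\operatorname{dist}(\zeta,I_j))^{k+1}}.$$

If $\operatorname{dist}(\zeta,I_j)\ge\ell_j$, this follows by differentiating the kernel. Otherwise use $|\hat\chi_j(s)|\lesssim\ell_j(1+\ell_js)^{-4}$, which gives $\sum_{s\ge1}s^k|\hat\chi_j(s)|\lesssim\ell_j^{-k}$.

For $\eta\in I_j$ we have $d(\zeta)+|\zeta-\eta|\le d(\eta)+2|\zeta-\eta|\lesssim\ell_j+\operatorname{dist}(\zeta,I_j)$. Hence

$$|h_j^{(k)}(\zeta)|\lesssim d(\zeta)^{-k}\int_{I_j}\frac{d(\zeta)}{(d(\zeta)+|\zeta-\eta|)^2}\,d\mu(\eta).$$

Multiply by $\inf_{I_j}\varphi$ and sum, noting that almost every point lies in two of the arcs. ∎

*Proof of Lemma 2.* Constants here depend only on $a$. Put $u=\log(2e/d)$ and $E=E[d]=\int u\,d\mu$. The local average $\Pi u$ can be much larger than $E$. We make the filter smaller where this happens, using the correction

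$$\omega:=\log(1+\Pi u/E).$$

**Properties of the correction.** We need three facts.

(i) Since $\Pi u\le E/d$ and $d\le2$, we have $0\le\omega\le\log(3/d)\le u$.

(ii) If $|\zeta-\zeta'|\le d(\zeta)/2$, the kernels defining $\Pi u(\zeta)$ and $\Pi u(\zeta')$ agree within an absolute factor. Hence $|\omega(\zeta)-\omega(\zeta')|\lesssim1$.

(iii) For each $\zeta$, the kernel decreases with $|\zeta-\eta|$ and has integral $\mathcal O(1)$. So $\Pi u$ is at most a constant times the Hardy–Littlewood maximal function of $u$. The weak-type inequality gives $\mu\{\Pi u>xE\}\lesssim\min\{1,1/x\}$, and therefore

$$\int\omega\,d\mu=\int_0^\infty\frac{\mu\{\Pi u>xE\}}{1+x}\,dx\lesssim1.$$

**The filter.** Apply Lemma 6 to $\varphi=\psi+2\omega$, and set $Q=e^{h(0)-h}\in H^\infty$. By (ii), (iii) and the hypothesis on $\psi$,

$$|Q|\lesssim e^{-2\omega}\exp\Big(\int\psi\,d\mu-\psi\Big)\quad\text{on }\Omega.$$

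By (i), $\varphi\le(a+2)u$, so $|h^{(k)}|\lesssim d^{-k}\Pi u\le d^{-k}Ee^\omega$. We have $Q'=-h'Q$, $Q''=((h')^2-h'')Q$ and $Ee^\omega\ge1$. It follows that $|Q^{(k)}|\lesssim d^{-k}E^2e^{2\omega}|Q|$ for $k\le2$, and the factors $e^{\pm2\omega}$ cancel.

Finally, replace $Q(z)$ by $\frac12\big(Q(z)+\overline{Q(\bar z)}\big)$. This makes the coefficients real, keeps $Q(0)=1$, and preserves the bounds by conjugation invariance. ∎

### A.2 Proof of Lemma 3 (From Decay to Summability)

Fix $\lambda\in K$ and $0\le j\le r$. Let $f(z)=Q(z)(1-\lambda z)^{-j}$, $\varrho(\zeta)=|1-\lambda\zeta|$ and $\beta=\varepsilon/2$. The function $\varrho$ is 1-Lipschitz and $d\le\varrho\le2$.

**Pointwise bounds.** The $\ell$-th derivative of $(1-\lambda\zeta)^{-j}$ is $\lesssim\varrho^{-r-\ell}$ for $\ell\le2$. Leibniz's rule gives

$$|f^{(k)}|\lesssim M\,d^{\,r+\varepsilon-k}\varrho^{-r}\le M\,d^{\,1+\beta-k}g,\qquad g:=\varrho^{\beta-1},\quad k=0,1,2. \tag{10}$$

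By (5) applied to one point, $\int g\,d\mu\lesssim1/\varepsilon$.

The function $f$ is a quotient of an $H^\infty$ function by a bounded outer function, and (10) shows that it is bounded on $\mathbb T$. By Smirnov's maximum principle, $f\in H^\infty$. So $[z^s]f$ equals the Fourier coefficient $\hat f(s)$, and $|\hat f(0)|\lesssim M$.

**Coefficient decay.** For $s\ge1$, put $\tau=\pi/s$ and view all functions as functions of the angle. The second difference

$$D(\theta)=f(\theta+\tau)-2f(\theta)+f(\theta-\tau)$$

has $\hat D(s)=-4\hat f(s)$. There are two cases.

- If $d(\theta)>2\tau$, then $d\ge\tau$ and $\varrho\ge\varrho(\theta)/2$ on $[\theta-\tau,\theta+\tau]$. Using (10) with $k=2$ gives $|D(\theta)|\lesssim M\tau^{1+\beta}g(\theta)$.
- If $d(\theta)\le2\tau$, then $d\le3\tau$ at all three points. Using (10) with $k=0$ gives, almost everywhere, $|D(\theta)|\lesssim M\tau^{1+\beta}\big(g(\theta+\tau)+g(\theta)+g(\theta-\tau)\big)$.

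Integrating yields $|\hat f(s)|\lesssim M\varepsilon^{-1}s^{-1-\beta}$, uniformly in $\lambda$ and $j$. Summing over $s$ and $j$ proves the lemma. ∎

### A.3 Proof of Lemma 4 (Lower Bound for a Single Block)

Let $D=\max_{y\in Y}(Q*y)_T$, $m=T-r+1$ and $F_s(\lambda)=[z^s]Q(z)(1-\lambda z)^{-r}$. Note that $m\ge T/r$.

**Choosing the disturbances.** Drive only the last coordinate of the elementary system, by scalars $w_t$ with $|w_t|\le1$. The first coordinate has generating function $z^r(1-\lambda z)^{-r}w(z)$. Hence

$$(Q*y)_T=\operatorname{Re}\sum_{s<m}F_s(\lambda)\,w_{T-r-s}.$$

Aligning the phases, or the signs when $\lambda$ is real, shows that $\sum_{s<m}|F_s(\lambda)|\le D$ for every $\lambda\in K$.

**Tapering.** Write $Q=\sum c_iz^i$, and let

$$\phi(x)=(1-x/m)_+^r,\qquad W(z)=\sum_{i<m}c_i\phi(i)z^i.$$

Then $W(0)=1$. Let $\mathsf S$ be the shift $(\mathsf S\phi)(x)=\phi(x+1)$. Substituting $c_i=\sum_k\binom rk(-\lambda)^kF_{i-k}(\lambda)$ gives

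$$W(\zeta)=\sum_{s<m}F_s(\lambda)\,\zeta^s\,\big((1-\lambda\zeta\mathsf S)^r\phi\big)(s).$$

Now $1-\lambda\zeta\mathsf S=(1-\lambda\zeta)+\lambda\zeta(1-\mathsf S)$. For $k\le r$, the $k$-th difference of $\phi$ on $[0,\infty)$ is bounded by the essential supremum of its $k$-th derivative, which is at most $(r/m)^k$. The binomial theorem gives $|W(\zeta)|\le D\,(|1-\lambda\zeta|+r/m)^r$ on $\mathbb T$. Minimizing over $\lambda$,

$$|W|\le D\,(d_K+r^2/T)^r\le D\,(2+r^2)^r\min\{1,\max\{d_K,1/T\}\}^r.$$

**Jensen's inequality.** We conclude that

$$0=\log|W(0)|\le\int\log|W|\,d\mu\le\log D+r\log(2+r^2)-r\,\mathcal E_T(K).\qquad∎$$

## Appendix B: Omitted Details for Section 4

### B.1 Proof of Theorem 2 (Existence of a Universal Filter)

It remains to show that (a) implies (b). Let $d=d_K$ and $u=\log(2e/d)$, which is integrable by (a). Choose $x_j\uparrow\infty$ with $\int_{\{u>x_j\}}u\,d\mu\le2^{-j}$, and let

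$$\Phi(x)=x\cdot\#\{j:x_j<x\}.$$

Then $\Phi$ is nondecreasing on $[0,\infty)$, $\Phi(x)/x\to\infty$, and $\Phi(u)$ is integrable.

Apply Lemma 6 to $\varphi=\Phi(u)$. Since $u(\eta)\ge u(\zeta)-1$ when $|\eta-\zeta|\le d(\zeta)/2$, we get $\operatorname{Re}h\ge\Phi(\log(2/d))$ on $\Omega$. Since $\Pi\varphi\le d^{-1}\int\varphi\,d\mu$, we also get $|h^{(k)}|\le c(K)\,d^{-k-1}$ for $k=1,2$.

Let $Q$ be $e^{h(0)-h}$, symmetrized as in Appendix A.1. It depends only on $K$. For every $r$ and $k\le2$, the superlinear growth of $\Phi$ gives

$$|Q^{(k)}|\le c(K)\,d^{-4}e^{-\Phi(\log(2/d))}\le c(K,r)\,d^{\,r+1-k}.$$

Lemma 3 with $\varepsilon=1$, followed by Lemma 1, proves (b). ∎

### B.2 Proof of Lemma 5 (Oracle Filter)

**A filter for the true spectrum.** Let $d=\min\{d_n,d_\Lambda\}$. Since $d_K\le d_\Lambda$, we have $\log(d_n/d)=\log^+\frac1{nd_\Lambda}$. By (5),

$$\int\log(d_n/d)\,d\mu=\int_0^{1/n}\mu(\Lambda_\delta)\frac{d\delta}\delta\le\frac12.$$

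Thus $d$ is a gauge with $E[d]\le3E$. Lemma 2 with $\psi=(r+1)\log(d_n/d)$ and $a=2(r+1)$ gives a filter $Q_*$ with

$$|Q_*^{(k)}|\lesssim E^2d^{-k}(d/d_n)^{r+1}\le E^2d_n^{-k},\qquad k=0,1,2. \tag{11}$$

Both $Q_*$ and $Q_*'$ tend to zero at the finitely many zeros of $d$, and $Q_*''$ is bounded. So $Q_*$ has a Lipschitz derivative on all of $\mathbb T$.

**Membership in the polytope.** Let $Q^\circ$ be the convolution on $\mathbb T$ of $Q_*$ with the de la Vallée Poussin kernel $V_m$. It is a filter of degree at most $2m$, and its coefficients agree with those of $Q_*$ through degree $m\ge t$.

The kernel satisfies $|V_m(\theta)|\lesssim\min\{m,1/(m\theta^2)\}$. So $|V_m|$ has total mass $\mathcal O(1)$, and its mass on $|\theta|>1/(2n)$ is $\mathcal O(n/m)=\mathcal O(n^{-2})$. Within distance $1/(2n)$, the function $d_n$ changes by at most a factor $2$. Therefore (11) gives

$$|(Q^\circ)^{(k)}|\lesssim E^2\big(d_n^{-k}+n^{k-2}\big)\lesssim E^2d_n^{-k}.$$

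Take $b_r$ in (8) to be the implied constant, which depends only on $r$. Then $Q^\circ\in\mathcal Q_t$.

**From the grid to the circle.** Let $Q\in\mathcal Q_t$ and $g=Q^{(k)}$ with $k\le2$. Every point of $\mathbb T$ is within arc distance $\pi/(16mn^2)$ of a grid point. By Bernstein's inequality, $g$ changes by at most $\|g\|_\infty/(2n^2)$ over this distance. With (8), this first gives $\|g\|_\infty\lesssim E^2n^2$, and then

$$|Q^{(k)}|\lesssim E^2(d_n^{-k}+1)\lesssim E^2d_n^{-k}\quad\text{on }\mathbb T. \tag{12}$$

**Combining.** Let $R=PQ_*Q$. By (7), (11), (12), Leibniz's rule and $d\le d_n$,

$$|R^{(k)}|\lesssim E^6e^{rE}\,d_n^{\,r+\varepsilon}(d/d_n)^{r+1}d^{-k}\le E^6e^{rE}\,d^{\,r+\varepsilon-k}.$$

Since $d\le d_\Lambda$ and $\varepsilon=1/E$, Lemma 3 for the set $\Lambda$ gives $\|R\|_{\Lambda,r,\infty}\lesssim E^8e^{rE}$. The series $R$ and $PQ^\circ Q$ agree through degree $t$, so $\|PQ^\circ Q\|_{\Lambda,r,t}=\|R\|_{\Lambda,r,t}\lesssim E^8e^{rE}$. ∎
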